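# The Cost of Residuality in Learning Alternating Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm AL\* of Angluin, Eisenstat, and Fisman learns alternating finite automata (AFAs) from membership and equivalence queries. Berndt, Liśkiewicz, Lutter, and Reischuk found a run whose output is not residual, and they added a check that prevents this. In their experiments the resulting algorithm AL\*\* almost always needed just one extra equivalence query. We show that in the worst case the check is nearly as expensive as it can be.

For every $\eta>0$ we construct, over a fixed alphabet depending on $\eta$, an infinite family of languages with $m$-state AFAs that the basic version of AL\* learns with two equivalence queries, whichever counterexample it receives. If the teacher returns shortest counterexamples, AL\* asks $O(m^2)$ membership queries and outputs $m$ states, whereas AL\*\* needs at least $2^{(1-\eta)m}$ counterexamples. Fewer than $2^m$ always suffice. Every residual AFA for these languages has at least $2^{(1-\eta)m}$ states, so no other way of enforcing residuality avoids the exponential loss.

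## 1 Introduction

Most algorithms for learning finite automata from queries descend from Angluin's L\* [1]. They name each state by a word $u$ and intend it to accept the residual $u^{-1}L$ of the target language $L$. Automata in which every state accepts a residual are called residual. Denis, Lemay, and Terlutte [6] developed this notion for nondeterministic automata. The algorithms NL\* [4] and UL\* [7] learn residual nondeterministic and universal automata.

Angluin, Eisenstat, and Fisman [2] carried the method over to alternating automata and conjectured that the output of their algorithm AL\* is residual as well. Berndt, Liśkiewicz, Lutter, and Reischuk [3] refuted the conjecture. Their example is one language over 18 letters, presented by a teacher who follows a prescribed order of counterexamples. The run was verified by computer. They also introduced AL\*\*, which submits a second automaton to the teacher in order to certify that a correct hypothesis is residual.

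The evidence so far suggests that this repair is cheap. In more than 98% of the nontrivial experiments in [3] it took a single additional equivalence query, and the two algorithms have similar worst-case bounds in terms of deterministic automata. Residual AFAs can be exponentially larger than arbitrary ones [3, Theorem 5], but that does not tell us whether AL\* ever *finds* the smaller automata. After all, it builds its states from samples of residuals. The question matters when the algorithms are extended. Kinoshita and Waga [8], for example, base their learner for alternating real-time automata on AL\* because they aim at smaller automata that need not be residual.

We show that the conjecture fails by an exponential margin, and that the failure depends neither on a special teacher nor on how the learner breaks ties. Our simplest family uses 17 letters and has AFAs with $6n+6$ states.

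- Every run of AL\* ends after one counterexample. If its length is $\ell$, the run asks $O(\ell^2)$ membership queries and outputs at most $6n+6+\ell$ states.
- Every run of AL\*\* asks at least $4^n$ membership queries. With shortest counterexamples it also asks $\Omega(2^n)$ equivalence queries, although its hypothesis is correct from the second round on.
- Every residual AFA has at least $2^n$ states. Thus L\*, NL\*, UL\*, and all other learners with residual output need exponential time.

Larger fixed alphabets bring the exponent for the equivalence queries arbitrarily close to the optimum. All results concern the basic versions of the algorithms, which add every suffix of a counterexample to the table.

One idea is taken from [3, Appendix A]: a state can become non-residual when it is reached through a row that the basis omits, because a conjunction may then stay invisible in the table. We make one such conjunction hide exponentially many cases. We also force every counterexample to reveal all transitions, and to trigger the repair of each hidden case that it exposes.

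Section 2 fixes notation and recalls the algorithms. Section 3 defines the languages, and Section 4 analyzes both learners on them. Section 5 bounds the size of residual AFAs, and Section 6 discusses the results. Three proofs that consist of inspecting transitions are deferred to the appendix.

## 2 Preliminaries

We write $[d]=\{1,\dots,d\}$, and $\mathrm{Prefs}(w)$ and $\mathrm{Suffs}(w)$ for the sets of prefixes and suffixes of $w$. A *positive formula* is built from variables, $\top$, and $\bot$ using $\wedge$ and $\vee$. A set of variables *satisfies* a formula if the formula holds when exactly these variables are true.

### 2.1 Automata

An AFA $(Q,Q_0,F,\delta)$ has a state set $Q$ and accepting states $F\subseteq Q$. The initial configuration $Q_0$ and the transitions $\delta(q,a)$ are positive formulas over $Q$. We extend $\delta$ to formulas and words by substitution.

As in [5], words can be evaluated from right to left. The set $\beta(w)$ of states that accept $w$ is given by
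$$\beta(\epsilon)=F,\qquad \beta(aw)=\{q\mid \beta(w)\text{ satisfies }\delta(q,a)\}.$$
We call $\beta(w)$ the *set of* $w$. Let $\varphi(u)=\delta(Q_0,u)$. Then $uw$ belongs to the accepted language $L$ iff $\beta(w)$ satisfies $\varphi(u)$. Since all formulas are positive,
$$\beta(v)\subseteq\beta(w)\quad\Longrightarrow\quad \beta(uv)\subseteq\beta(uw)\ \text{ and }\ (uv\in L\Rightarrow uw\in L).\tag{1}$$

### 2.2 Residuality

The *residual* of $L$ by $u$ is $u^{-1}L=\{w\mid uw\in L\}$. An AFA for $L$ is *residual*, or an RAFA, if each of its states accepts a residual of $L$.

A language *separates* the ordered pair $(v,v')$ if it contains $v$ but not $v'$. A word $u$ separates the pair if $u^{-1}L$ does. We repeatedly use the following consequence of monotonicity, which also underlies [3, Lemmas 10 and 11]: *if a positive combination of languages separates a pair, then one of these languages does.*

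### 2.3 Learning Algorithms

A *table* consists of a prefix-closed set $U$ and a suffix-closed set $V$. The *row* of $u\in U\cup U\Sigma$ is $V\cap u^{-1}L$, and it is obtained by membership queries. A set $P\subseteq U$ *generates* $u$ if the row of $u$ is a positive combination of the rows of $P$. It is a *basis* if it generates all of $U\cup U\Sigma$, and a *minimal* basis if no proper subset does.

For a basis $P$ and $v\in V$, let $M(v)$ be the conjunction of all $u\in P$ with $uv\in L$. The hypothesis $\mathfrak A^P$ of [3, Definition 10] has states $P$, accepting states $P\cap L$, and initial configuration $\bigvee_{v\in V\cap L}M(v)$. Its transition from $u$ on $a$ is $\bigvee_{v\in V,\ uav\in L}M(v)$.

For $v\in V$ we write $v\sqsubseteq w$ if every state in $M(v)$ accepts $w$. The definition then reads as follows.

- **(H1)** State $u$ accepts $\epsilon$ iff $u\in L$.
- **(H2)** State $u$ accepts $aw$ iff $uav\in L$ for some $v\sqsubseteq w$.
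- **(H3)** $\mathfrak A^P$ accepts $w$ iff $v\in L$ for some $v\sqsubseteq w$.

We follow the formulation in [3, Algorithm 2], where AL\* is obtained by leaving out the second query.

> **Algorithm 1: AL\* and AL\*\*.** Start with $U=V=\{\epsilon\}$ and repeat:
>
> 1. While $U$ does not generate some word of $U\Sigma$, add such a word to $U$.
> 2. Choose a minimal basis $P$ and ask an equivalence query for $\mathfrak A^P$.
> 3. (AL\*\* only.) If the answer is yes, ask an equivalence query for $\mathfrak A^U$.
> 4. If a counterexample $w$ was returned, add $\mathrm{Suffs}(w)$ to $V$. Otherwise output $\mathfrak A^P$ and stop.

Different words of $U$ always have different rows, so naming states by words rather than rows changes nothing. A statement about *every run* covers all counterexamples and all choices in steps 1 and 2.

## 3 The Target Languages

Fix $d,n\ge2$. Let $\mathcal D$ be the family of $\lfloor d/2\rfloor$-element subsets of $[d]$, and let $D=|\mathcal D|$. A *key* is a tuple $k=(k_1,\dots,k_n)\in\mathcal D^n$. The alphabet $\Sigma$ consists of
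$$A=\{a_S\mid S\in\mathcal D\},\qquad B=\{b_S\mid S\in\mathcal D\},\qquad \#,\ \gamma,\ e_1,\dots,e_{11}.$$
It has $2D+13$ letters, independently of $n$. We put $\Delta=A\cup B\cup\{\#\}$, $a_k=a_{k_1}\cdots a_{k_n}$, and $b_k=b_{k_1}\cdots b_{k_n}$.

The automaton has $m=(d+4)n+6$ states. They form eleven groups and are numbered $q_1,\dots,q_m$ in the following order:
$$\lambda_n,\dots,\lambda_1\ \big|\ x_{1,1},\dots,x_{n,d}\ \big|\ f\ \big|\ g\ \big|\ s\ \big|\ z\ \big|\ z'\ \big|\ p_n,\dots,p_1\ \big|\ c_1,\dots,c_n\ \big|\ c'_1,\dots,c'_n\ \big|\ p_0 .$$
The $\lambda_i$ are called *loaders*. The states $x_{i,j}$ with $i\in[n]$ and $j\in[d]$, together with $f$ and $g$, are called *carriers*. The initial configuration is $q_1=\lambda_n$, and the only accepting state is $q_m=p_0$.

The *entry formula* of a state is
$$\mathrm{en}(q)=\begin{cases}q\wedge s&\text{if $q$ is a carrier},\\ c_i\wedge c'_i&\text{if $q=p_i$ with $i\ge1$},\\ q&\text{otherwise.}\end{cases}$$
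If $q_{j+1}$ lies in the $i$-th group, we set $\delta(q_j,e_i)=\mathrm{en}(q_{j+1})$ and call $e_i$ the *tour letter* of $q_j$. The remaining transitions are

- $\delta(\lambda_i,b_S)=\lambda_{i+1}$ for $i<n$;
- $\delta(f,b_S)=f\vee\lambda_1$ and $\delta(g,b_S)=g\vee\lambda_n$;
- $\delta(x_{i,j},b_S)=x_{i,j}\vee\lambda_i$ if $j\in S$, and $\delta(x_{i,j},b_S)=x_{i,j}$ otherwise;
- $\delta(q,\#)=q$ for every carrier $q$, and $\delta(s,\#)$ is the disjunction of all carriers;
- $\delta(q,a_S)=q$ for every carrier $q$ and for $q\in\{s,z,z'\}$;
- $\delta(p_{i-1},a_S)=p_i\vee z\vee z'\vee\bigvee_{j\notin S}(x_{i,j}\wedge s)$ for $i\in[n]$;
- $\delta(c_i,\gamma)=p_i\vee(f\wedge s)$ and $\delta(c'_i,\gamma)=p_i\vee(g\wedge s)$.

All transitions not listed are $\bot$. Let $L=L_{d,n}$ be the accepted language. From now on, $\beta$ and $\varphi$ refer to this automaton.

**Definition 1.** A *term* is a singleton $\{q\}$, a pair $\{q,s\}$ with $q$ a carrier, or a pair $\{c_i,c'_i\}$. A word is *loaded* if its set contains $f$ and $g$. It is *armed* if its set satisfies $h=f\wedge g\wedge s$.

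Every monomial of every transition is the conjunction of a term. The two states of a pair never have the same tour letter.

**The tour.** We build a word $t$ by going through $j=1,\dots,m-1$ and appending the tour letter of $q_j$. This letter is followed by $\#$ if $q_{j+1}$ is a carrier, and by $\gamma$ if $q_{j+1}\in\{p_1,\dots,p_n\}$. Every tour letter sends $h$ to $\bot$, and
$$\delta(q\wedge s,\#)\equiv q\ \text{ for carriers }q,\qquad \delta(c_i\wedge c'_i,\gamma)\equiv p_i\vee h.$$
Hence $t$ has exactly one prefix $u_C$ for each term $C$, with
$$\varphi(u_C)\equiv\begin{cases}p_i\vee h&\text{if $C=\{p_i\}$ with $i\ge1$},\\ \bigwedge_{q\in C}q&\text{otherwise.}\end{cases}\tag{2}$$
We abbreviate $u_{\{q\}}$ to $u_q$. Note that $t=u_{p_0}\in L$ and $|t|<2m$. The prefix belonging to a pair is shorter than the prefixes belonging to its two states.

For $1\le i\le n$ we further have
$$\varphi(t\,a_{S_1}\cdots a_{S_i})\equiv p_i\vee z\vee z'\vee\bigvee_{r\le i}\ \bigvee_{j\notin S_r}(x_{r,j}\wedge s).\tag{3}$$
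After more than $n$ letters of $A$, the formula is the one for the first $n$ letters with $p_n$ removed.

The next three lemmas are proved in the appendix. For a key $k$, let
$$Y_k=\{f,g\}\cup\{x_{i,j}\mid i\in[n],\ j\in k_i\}.$$
These sets are pairwise incomparable.

**Lemma 1.**

(a) *No set $\beta(w)$ contains two loaders.*

(b) *For every loaded word $w$ there is a unique key $k$, called the key of $w$, such that $Y_k\subseteq\beta(w)\subseteq Y_k\cup\{s,p_0,\dots,p_{n-1}\}$. Some suffix of $w$ has the set $Y_k$.*

(c) *The loaded suffixes of a word of length $\ell$ have at most $\ell/(n+1)$ different keys.*

(d) *The word $w_k=\#\,b_k\,t$ has the set $Y_k\cup\{s\}$.*

Part (b) and (3) give the following test for keys.

- **(K)** Let $w$ be armed with key $k$, and let $y\in A^+$. If $y$ differs from $a_k$ in one of the first $\min(|y|,n)$ positions, then $tyw\in L$. If $y$ is the prefix of $a_k$ of length $i$, then $tyw\in L$ iff $p_i\in\beta(w)$.

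**Lemma 2.** *Let $w\in L$.*

(a) *If a suffix of $w$ has a set $Y$ consisting of carriers only, then another suffix has the set $Y\cup\{s\}$.*

(b) *Every term is the set of some suffix of $w$.*

**Lemma 3.** *Throughout every run of either algorithm on $L$, the set $U$ is contained in $W=\mathrm{Prefs}(t)\cup tA^*$.*

**Intuition.** By Lemma 2(b), a single word of $L$ supplies a column for every monomial of the automaton. The learner will use $u_{p_i}$ for the state $p_i$, although by (2) the residual of $u_{p_i}$ also contains all armed words. To tell $p_n$ from an armed word, a residual has to spell out the key of that word. An RAFA must do this for all $D^n$ keys. AL\* does it only for the keys in its counterexample, and (K) guides step 1 to the necessary rows one letter at a time.

## 4 Learning the Target Languages

### 4.1 Runs of AL\*

Call a table *positive* if it is present at the end of step 1 in a run of either algorithm, at least one counterexample has been received, and all counterexamples so far belong to $L$. Call a key *known* if it is the key of a loaded word in $V$.

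In a positive table, Lemmas 1 and 2 let us fix the following words in $V$:

- for each term $C$, a word $v_C$ with set $C$, written $v_q$ if $C=\{q\}$;
- for each known key $k$, a word $v_k$ with set $Y_k\cup\{s\}$.

Moreover,
$$\text{every armed word in }\{\epsilon\}\cup\Sigma V\text{ has a known key.}\tag{4}$$
Indeed, $\epsilon$ is not armed. If $av$ is armed, then both $f$ and $s$ have a transition on $a$, so $a\in A\cup\{\#\}$. On these letters the carriers only loop. Thus $v$ is loaded with the same key.

**Lemma 4.** *Every basis $P$ of a positive table contains $u_q$ for all states $q$, and it contains $ty$ whenever $y$ is a prefix of $a_k$ for a known key $k$. If $P$ is minimal, it contains no $u_C$ with $|C|=2$.*

*Proof.* We first show $t\in U$. Otherwise, let $u_C$ be the shortest prefix of $t$ outside $U$. By Lemma 3, $U$ consists of the proper prefixes of $u_C$. By (2), none of their rows contains $v_C$. However, $u_C\in U\Sigma$ separates $(v_C,v_{C'})$ for any term $C'\not\supseteq C$. So $U$ does not generate $u_C$, a contradiction.

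Let $q\ne z$. The only word of $W$ that separates $(v_q,v_z)$ is $u_q$: no other prefix of $t$ has $v_q$ in its residual, and the residual of every word in $tA^+$ contains $v_z$. Hence $u_q\in P$. For $q=z$ use the pair $(v_z,v_{z'})$.

Let $k$ be known, and let $y_i$ be the prefix of $a_k$ of length $i\ge1$. The words of $W$ whose residual contains $v_{p_i}$ are $u_{p_i}$ and those of $tA^i$. By (2) and (K), only $ty_i$ among them separates $(v_{p_i},v_k)$. So if $ty_i\in U\Sigma$, then $ty_i\in P\subseteq U$. Since $t\in U$, induction on $i$ gives the claim.

Finally, if $|C|=2$, the row of $u_C$ is the intersection of the rows of the two words $u_q$ with $q\in C$. Both are in $P$, so a minimal basis omits $u_C$. ∎

The next lemma shows that hypotheses never accept too much. It applies to all bases, including $U$.

**Lemma 5.** *Let $P$ be a basis of a positive table. For every word $w$ the following hold in $\mathfrak A^P$.*

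(a) *If state $u$ accepts $w$, there is $\hat v\in\{\epsilon\}\cup\Sigma V$ with $u\hat v\in L$ and $\beta(\hat v)\subseteq\beta(w)$. In particular, $uw\in L$.*

(b) *If $v\sqsubseteq w$, then $\beta(v)\subseteq\beta(w)$.*

*Consequently, $L(\mathfrak A^P)\subseteq L$.*

*Proof.* We use induction on $|w|$. For (a) and $w=\epsilon$, take $\hat v=\epsilon$. If $w=aw'$, then (H2) provides $v'\sqsubseteq w'$ with $uav'\in L$. By (b) for $w'$ and by (1), the word $\hat v=av'$ is as required.

For (b), let $v\sqsubseteq w$ and $q\in\beta(v)$. Since $u_qv\in L$ and $u_q\in P$, the state $u_q$ accepts $w$. Take $\hat v$ from (a). By (2), either $q\in\beta(\hat v)\subseteq\beta(w)$, or $q=p_i$ with $i\ge1$ and $\hat v$ is armed.

In the second case, the key $k$ of $\hat v$ is known by (4). Since $\beta(\hat v)\subseteq\beta(w)$, the word $w$ is armed with the same key. Let $y$ be the prefix of $a_k$ of length $i$. Then $ty\in P$ by Lemma 4, and $tyv\in L$ by (3). So the state $ty$ accepts $w$, and (a) yields $tyw\in L$. Now (K) gives $p_i\in\beta(w)$.

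The last assertion follows from (H3), (b), and (1). ∎

The converse inclusion is where minimality of the basis is needed.

**Lemma 6.** *If $P$ is a minimal basis of a positive table, then $L(\mathfrak A^P)=L$.*

*Proof.* We show by induction on $|w|$ that $v_C\sqsubseteq w$ for every term $C\subseteq\beta(w)$. If $w=\epsilon$, then $C=\beta(\epsilon)$, and the claim follows from (H1) and (1).

Let $w=aw'$, and suppose first that $C$ is not of the form $\{c_i,c'_i\}$. Then there is a term $C'\subseteq\beta(w')$ with $C\subseteq\beta(av_{C'})$:

- If $C=\{q\}$, take a monomial of $\delta(q,a)$ satisfied by $\beta(w')$.
- If $C=\{q,s\}$, then $a\in A\cup\{\#\}$. Take $C'=C$ for $a\in A$, and $C'=\{q\}$ for $a=\#$.

By induction, $v_{C'}\sqsubseteq w'$. Every $u\in P$ with $uv_C\in L$ satisfies $uav_{C'}\in L$ by (1), and hence accepts $w$ by (H2). Thus $v_C\sqsubseteq w$.

Now let $C=\{c_i,c'_i\}$. The only words of $W$ whose residual contains $v_C$ are $u_{c_i}$, $u_{c'_i}$, and $u_C$. The first two accept $w$ by the singleton case, and the third is not in $P$. Again $v_C\sqsubseteq w$.

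If $w\in L$, we obtain $v_{q_1}\sqsubseteq w$, where $v_{q_1}\in L$. So $\mathfrak A^P$ accepts $w$ by (H3). Lemma 5 gives the other inclusion. ∎

**Theorem 1.** *Every run of* AL\* *on $L_{d,n}$ asks exactly two equivalence queries. If its counterexample has length $\ell$, it asks $O(|\Sigma|\ell^2)$ membership queries and outputs at most $m+\ell$ states. If the counterexample is a shortest one, then $\ell<2m$ and the output has exactly $m$ states.*

*Proof.* There are $|t|+1$ terms, so by Lemma 2 every word of $L$ has length at least $|t|$. Hence all rows of the first table are empty, and the first hypothesis accepts nothing. The counterexample therefore lies in $L$. The second table is positive, and the second hypothesis is correct by Lemma 6.

It remains to count the words $ty\in U$ with $y\in A^+$. When such a word is added, all prefixes of $t$ are already in $U$. By (2) and (3), $\varphi(ty)\vee h$ is a positive combination of their formulas. Since $ty$ is not generated, $V$ must contain an armed word $v$ with $tyv\notin L$. By (K), $y$ is a prefix or an extension of $a_k$, where $k$ is the key of $v$.

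All proper extensions of $a_k$ give the same row. So each known key accounts for at most $n+1$ words, and by Lemma 1(c) there are at most $\ell$ words in total. Lemmas 3 and 4 now give $|P|\le m+\ell$ and $|U|\le|t|+1+\ell\le2\ell+1$. As $|V|=\ell+1$, the table has $O(|\Sigma|\ell^2)$ entries.

A shortest counterexample has length $|t|$, so the sets of its suffixes are exactly the terms. Then no key is known, and $P=\{u_q\mid q\in Q\}$. ∎

### 4.2 Runs of AL\*\*

The automaton $\mathfrak A^U$ retains the states $u_{\{c_i,c'_i\}}$. This makes it fail on every unknown key.

**Lemma 7.** *If the key $k$ is not known in a positive table, then $\mathfrak A^U$ rejects the word $u_{p_n}w_k$. This word belongs to $L$ and has length at most $5m$.*

*Proof.* The word is in $L$ by (2), since $w_k$ is armed. Its length is at most $2|t|+n+1\le5m$.

As observed in the proof of [3, Lemma 8], if $\mathfrak A^U$ accepts $uw$ with $u\in U$, then its state $u$ accepts $w$. For $u=\epsilon$ this follows from (H3). If state $u$ accepts $aw$ and $ua\in U$, then (H2) gives $v\sqsubseteq w$ with $uav\in L$, so state $ua$ accepts $w$.

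Suppose that $\mathfrak A^U$ accepts $u_{p_n}w_k$. Then state $u_{p_n}$ accepts $w_k$. Lemma 5(a) gives $\hat v\in\{\epsilon\}\cup\Sigma V$ whose set satisfies $p_n\vee h$ and is contained in $Y_k\cup\{s\}$. So $\hat v$ is armed with key $k$, contradicting (4). ∎

**Theorem 2.** *In every run of* AL\*\* *on $L_{d,n}$, the counterexamples have total length at least $(n+1)D^n$, and at least $D^{2n}$ different membership queries are asked. If the teacher always returns a shortest counterexample, the run receives at least*
$$\frac{D^n}{5(d+4)}$$
*counterexamples of length at most $5m$.*

*Proof.* As before, the first counterexample belongs to $L$. On a positive table, the query in step 2 succeeds by Lemma 6, and any counterexample in step 3 belongs to $L$ by Lemma 5. Hence the table is positive in every round after the first.

By Lemma 7, the run cannot stop until all $D^n$ keys are known. Lemma 1(c) gives the bound on the total length. By Lemma 4, the final table has entries for the $D^{2n}$ different words $t\,a_k\,v_{k'}$.

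While some key is unknown, a shortest counterexample has length at most $5m$, so it adds at most $5m/(n+1)\le5(d+4)$ keys. ∎

For comparison we recall the column-counting bound of [2] and of the proof of [3, Theorem 2], stated here in terms of AFA size.

**Lemma 8.** *On any language that has an $m$-state AFA, every run of either algorithm receives fewer than $2^m$ counterexamples.*

*Proof.* In this proof, $L$ and $\beta$ refer to the given AFA. Let $P$ be a basis, and suppose that every suffix of $w$ has the same set as some word of $V$. We show by induction over the suffixes $w'$ of $w$ that state $u$ accepts $w'$ iff $uw'\in L$. For $w'=\epsilon$ this is (H1).

Assume the claim for $w'$, and choose $v'\in V$ with $\beta(v')=\beta(w')$. Then $v\sqsubseteq w'$ iff no word of $P$ separates $(v,v')$. In that case no word of $U\cup U\Sigma$ does. Since $v'\sqsubseteq w'$, every $u\in U\cup U\Sigma$ satisfies
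$$uv\in L\text{ for some }v\sqsubseteq w'\iff uv'\in L\iff uw'\in L.$$
With (H2) this gives the induction step. With (H3) it shows that $\mathfrak A^P$ classifies $w$ correctly.

So each counterexample adds a word with a new set to $V$. There are at most $2^m$ sets, and $\beta(\epsilon)$ is present from the start. ∎

## 5 The Size of Residual AFAs

The loss is not specific to the check that AL\*\* performs.

**Theorem 3.** *Every RAFA for $L_{d,n}$ has at least $D^n$ states. In particular, the output of* AL\* *is not residual whenever its counterexample is shorter than $D^n-m$.*

*Proof.* Fix a word $v$ with $\beta(v)=\{p_n\}$, which exists by Lemma 2. By (3) and (K), the word $ta_k$ separates $(v,w_k)$. In any AFA, each residual is a positive combination of the languages of the states. So in an RAFA, some state accepts a residual $u^{-1}L$ that separates $(v,w_k)$. It suffices to show that every such $u$ ends in $a_k$, for then no state serves two keys.

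Write $u=u'y$ with $y\in A^*$ as long as possible. No transition is satisfied by the empty set, so $uv\in L$ implies $\beta(yv)\neq\emptyset$. Hence $|y|\le n$ and $\beta(yv)=\{p_i\}$, where $i=n-|y|$. In particular, $u'\ne\epsilon$.

Suppose $i\ge1$. The only letter outside $A$ with a transition satisfied by $\{p_i\}$ is $\gamma$, so $u'$ ends in $\gamma$. Since $yw_k$ is armed,
$$\beta(\gamma yv)=\{c_i,c'_i\}\subseteq\beta(\gamma yw_k).$$
Then (1) gives $uw_k\in L$, a contradiction.

Thus $|y|=n$ and $\beta(yv)=\{p_0\}$. From $uw_k\notin L$ and (1) we get $p_0\notin\beta(yw_k)$, that is, $tyw_k\notin L$. By (K), $y=a_k$.

The second assertion follows from Theorem 1. ∎

For $d=2$ we have $D=2$, $|\Sigma|=17$, and $m=6n+6$, which is the family of the introduction. In general $D\ge2^d/(d+1)$, so
$$\lim_{n\to\infty}\frac{\log_2D^n}{m}\ \ge\ \frac{d-\log_2(d+1)}{d+4}.$$
The right-hand side tends to 1 as $d$ grows. Theorems 1–3 therefore yield the following.

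**Corollary 1.** *For every $\eta>0$ there is an alphabet over which, for infinitely many $m$, some language with an $m$-state AFA has no RAFA with fewer than $2^{(1-\eta)m}$ states. For this language, every run with shortest counterexamples obeys the bounds below.*

| | AL\* | AL\*\* |
|---|---|---|
| counterexamples | $1$ | at least $2^{(1-\eta)m}$ |
| membership queries | $O(m^2)$ | at least $4^{(1-\eta)m}$ |
| states of the output | $m$ | at least $2^{(1-\eta)m}$ |

By Lemma 8, the lower bound on counterexamples cannot be raised to $2^m$, for any alphabet or teacher.

## 6 Discussion

The non-residual states discovered in [3] can be essential to the efficiency of AL\*. They allow it to learn, from one arbitrary positive example, languages whose residual automata are all exponentially large. This agrees with the known upper bounds for AL\* and AL\*\*, which are expressed through the minimal deterministic automata for the language and its reverse. It shows, however, that such bounds can conceal an exponential difference between the two algorithms on the same target.

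Two questions remain. Our construction uses at least 17 letters, and we do not know whether the separation holds for every teacher over a binary alphabet. Encoding letters by words introduces intermediate columns that a counterexample need not reveal. It would also be interesting to know whether the separation persists for variants of AL\* that add only selected suffixes of a counterexample.

## References

1. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2):87–106, 1987.
2. D. Angluin, S. Eisenstat, and D. Fisman. Learning regular languages via alternating automata. In *Proc. 24th IJCAI*, pages 3308–3314, 2015.
3. S. Berndt, M. Liśkiewicz, M. Lutter, and R. Reischuk. Learning residual alternating automata. ECCC Report TR17-046, 2017. Conference version in *Proc. 31st AAAI*, 2017. Numbering refers to the report.
4. B. Bollig, P. Habermehl, C. Kern, and M. Leucker. Angluin-style learning of NFA. In *Proc. 21st IJCAI*, pages 1004–1009, 2009.
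5. A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *J. ACM*, 28(1):114–133, 1981.
6. F. Denis, A. Lemay, and A. Terlutte. Residual finite state automata. In *Proc. 18th STACS*, LNCS 2010, pages 144–157, 2001.
7. C. Kern. *Learning communicating and nondeterministic automata*. PhD thesis, RWTH Aachen, 2009.
8. K. Kinoshita and M. Waga. Learning alternating real-time automata. arXiv:2606.19822, 2026.

## Appendix: Proofs for Section 3

### Proof of Lemma 1

(a) The set $\beta(\epsilon)$ contains no loader. Prepending $e_1$ or a letter of $B$ shifts the loaders of a set by one position, possibly dropping one. Prepending $e_2$ can produce no loader other than $\lambda_1$. All other letters produce none.

(b) If $\beta(v)=\{\lambda_n\}$, then evaluating $b_kv$ from the right moves the loader through $\lambda_n,\dots,\lambda_1$. The letter $b_{k_i}$ adds the states $x_{i,j}$ with $j\in k_i$. The first step also adds $g$, and the last step adds $f$ and removes the loader. Hence
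$$\beta(v)=\{\lambda_n\}\quad\Longrightarrow\quad\beta(b_kv)=Y_k.\tag{5}$$

Let $w$ be loaded, and write $w=yv$ with $y\in\Delta^*$ as long as possible. On $\Delta$, the transitions of $f$, $g$, and the loaders are disjunctions of single states. From $f$ they reach only $f$ and loaders, and from $g$ only $g$ and $\lambda_n$. Thus $\beta(v)$ meets both $\{f,\lambda_1,\dots,\lambda_n\}$ and $\{g,\lambda_n\}$, and $v$ starts with a tour letter.

No other state shares the tour letter of $g$, so $\lambda_n\in\beta(v)$ and $v$ starts with $e_1$. Only loaders use $e_1$, and (a) gives $\beta(v)=\{\lambda_n\}$. A path over $\Delta$ from $f$ to $\lambda_n$ ends with $n$ letters of $B$, so $y$ ends in some $b_k$. Now apply (5). Prepending the remaining letters of $y$ preserves the carriers and can add only $s$ and $p_0,\dots,p_{n-1}$.

(c) By the proof of (b), each key $k$ requires a factor $b_ke_1$. These factors have length $n+1$ and cannot overlap.

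(d) Since $t\in L$ starts with $e_1$, part (a) gives $\beta(t)=\{\lambda_n\}$. By (5), $\beta(b_kt)=Y_k$, and prepending $\#$ adds $s$. ∎

### Proof of Lemma 2

We go through the suffixes of $w$ from short to long. The first set is $\{q_m\}$, and the last contains $q_1$. None is empty, because the empty set satisfies no transition.

(a) A set $Y$ of carriers does not contain $q_1$. Letters of $A\cup B$ leave it unchanged, $\#$ turns it into $Y\cup\{s\}$, and every other letter makes it empty. So $Y\cup\{s\}$ must occur.

(b) Two invariants follow by induction.

- **(I1)** *Until a loader appears, each set contains at most one carrier.* In the absence of loaders, letters of $\Delta$ preserve the carriers. The letters $e_2,e_3,e_4$ produce at most one state for each carrier present, and $e_5$ produces only $g$. No other letter produces a carrier.
- **(I2)** *Until a state of the first seven groups appears, each set is a term.* A term satisfies at most one entry formula per group, so a tour letter turns it into a singleton. For terms within the last four groups, the only other steps with a nonempty result lead from $\{p_i\}$ to $\{p_{i-1}\}$ or to $\{c_i,c'_i\}$.

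Fix $j<m$, and let $av$ be the shortest suffix whose set contains some $q_{j'}$ with $j'\le j$. Apart from its tour transition, $q_{j'}$ refers only to states with index at most $j'$. So $a$ is its tour letter, and $\beta(v)$ satisfies $\mathrm{en}(q_{j'+1})$.

We claim that $q_{j'+1}$ lies in the set of $v$ or of a shorter suffix. This is immediate unless $q_{j'+1}=p_i$ with $i\ge1$. In that case $c_i,c'_i\in\beta(v)$, so $v=\gamma v'$, and $\beta(v')$ contains $p_i$ or $f$. The state $f$ is excluded because it precedes $q_{j'}$. This proves the claim, and the choice of $av$ forces $j'=j$.

The set $\beta(av)$ has one element for each state in the group of $q_{j+1}$ whose entry formula is satisfied by $\beta(v)$. There is only one such state. This follows from Lemma 1(a) for group 1, from (I1) for group 2, and from (I2) for groups 8–10. The other groups are singletons. Thus $\beta(av)=\{q_j\}$, and all singletons occur.

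If $q_{j+1}=p_i$ with $i\ge1$, then (I2) also shows that $\beta(v)=\{c_i,c'_i\}$. The pairs $\{q,s\}$ occur by (a). ∎

### Proof of Lemma 3

Let $u\in W$ and $ua\notin W$. We show that $\varphi(ua)$ is equivalent to a positive combination of the formulas $\varphi(u')$ with $u'\in\mathrm{Prefs}(u)$. As $U$ is prefix-closed, step 1 then never adds $ua$. There are five cases.

1. **$u=u_q$ with $q\notin\{p_0,\dots,p_n\}$.** The letter $a$ is not the tour letter of $q$, so $\delta(q,a)$ involves only $q$ and earlier states. By (2), only occurrences of $p_1,\dots,p_n$ need attention. These arise in $p_i\vee(f\wedge s)\equiv(p_i\vee h)\vee(f\wedge s)$ and in the same formula with $g$ in place of $f$.

2. **$u=u_{\{q,s\}}$ with $q$ a carrier.** Here $a\ne\#$. The formula $\varphi(ua)$ is equivalent to $\varphi(u)$ for $a\in A$, and to $\bot$ otherwise.

3. **$u=u_{\{c_i,c'_i\}}$.** Here $a\neq\gamma$, and $\varphi(ua)\equiv\bot$.

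4. **$u=u_{p_i}$ with $i\ge1$.** The letter $a$ is not the tour letter of $p_i$. For $a\in A$ we get $\delta(p_i,a)\vee h$. This is $h$ if $i=n$. If $i<n$, it is a positive combination of $p_{i+1}\vee h$ and states of the first seven groups. For $a=\#$ we get $f\wedge g$, and for all other letters $\bot$.

5. **$u\in tA^*$.** Here $a\notin A$, and all prefixes of $t$ are available. Each disjunct of $\varphi(u)$ is one of $p_i$, $z$, $z'$, and $x_{i,j}\wedge s$. The letter $a$ sends it to $\bot$, to $x_{i,j}$, or to an entry formula. By (2), each formula of the last two kinds belongs to a prefix of $t$. ∎
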